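\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Rem}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\def\S{\mathcal S}
\def\O{\mathcal O}

\begin{document}
\title[Rough minimum time functions]{Semiconvex Hamiltonians and rough minimum time functions in dimension at least three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a Lipschitz differential inclusion whose Hamiltonian $H(x,p)$ is semiconvex in $x$. If $\nabla_pH$ is Lipschitz in $x$, and either the target or the velocity sets have the inner ball property, then a continuous minimum time function $T$ is known to be twice differentiable almost everywhere. We study, in dimension $n\ge3$, what remains without the condition on $\nabla_pH$. Let $\sigma$ be a concave modulus and take $\{x_n+x_1x_2\le0\}$ as target. We prove that all functions $(x_n+x_1x_2)g(x_1)$, with $0<g\in C^{1,\sigma}$, occur near the origin as minimum time functions if and only if $\int_0^1\sigma(r)r^{-1}dr<\infty$. If the velocity sets must have the inner ball property, the exact condition is $\int_0^1\sigma(r)^2r^{-2}dr<\infty$. Moreover, for every concave modulus $\omega$ with $\omega(r)/r\to\infty$ as $r\to0$, we construct a system with $\omega$-continuous $\nabla_pH$, satisfying all the other assumptions, such that on an open set $T$ is nowhere twice differentiable and its hypograph has an exterior sphere at almost no point.
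\end{abstract}
\maketitle

\section{Introduction}
Let $F:\R^n\rightrightarrows\R^n$ be a Lipschitz multifunction with compact convex values, and let $\S\subset\R^n$ be a nonempty closed target. We study the problem of reaching $\S$ in least time along the trajectories of
\begin{equation}\label{system}
\dot y(t)\in F(y(t))\quad\text{a.e. }t\ge0,\qquad y(0)=x.
\end{equation}
The \emph{minimum time function} and the \emph{Hamiltonian} are
\begin{gather*}
T(x)=\inf\{t\ge0\ |\ y(t)\in\S\text{ for some trajectory $y$ of \eqref{system}}\},\\
H(x,p)=\max_{v\in F(x)}\langle v,p\rangle .
\end{gather*}

For smoothly parameterized $F$, the second order regularity of $T$ is a classical subject, see \cite{CS}. To treat general multifunctions, Cannarsa and Wolenski \cite{CW} introduced two intrinsic hypotheses:
\begin{itemize}
\item[(H1)] $H$ is semiconvex in $x$;
\item[(H2)] $\nabla_pH$ exists for $p\ne0$ and is Lipschitz in $x$.
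\end{itemize}
These give the semiconcavity of $T$ if $\S$ has the inner ball property and Petrov's condition holds \cite{CMW}. Cannarsa and Nguyen \cite{CN} replaced Petrov's condition by the continuity of $T$. They obtained an exterior sphere condition for the hypograph of $T$ when the inner ball property is assumed either for $\S$ \cite[Theorem 4.1]{CN} or for the sets $F(x)$ \cite[Theorem 4.9]{CN}. In the second case they also showed that attainable sets have inner balls \cite[Theorem 4.7]{CN}. By \cite{K}, $T$ is then semiconcave near almost every point, and has a second order Taylor expansion almost everywhere. Both hypotheses are kept in the later papers \cite{CMN,CSc}. For smoothly parameterized systems, the theory has been extended to exit time problems in \cite{CMaN}.

The two hypotheses play different roles. While (H1) is the natural counterpart of the semiconcavity of $T$, (H2) is used in \cite{CN} to produce a Lipschitz flow of comparison trajectories. So one might hope to relax (H2), at worst at the price of an exceptional null set. An example with an isolated bad point would not rule this out. The known results that need neither hypothesis, such as \cite{Si,CC}, give semiconcavity with a fractional modulus under suitable convexity assumptions, and say nothing about second derivatives.

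The aim of this paper is to show that, for $n\ge3$, no such relaxation is possible, and to measure how much is lost. We do so in two steps. First, we ask which functions
\begin{equation}\label{profile}
(x_n+x_1x_2)\,g(x_1),\qquad g>0,
\end{equation}
coincide, near the origin and outside the target $\{x_n+x_1x_2\le0\}$, with the minimum time function of a Lipschitz system satisfying (H1). Theorem~\ref{realization} says that \emph{every} $g\in C^{1,\sigma}$ occurs if and only if $\int_0^1\sigma(r)r^{-1}dr<\infty$. If the sets $F(x)$ must also have the inner ball property, the exact condition is $\int_0^1\sigma(r)^2r^{-2}dr<\infty$. Thus, in the latter class, $g$ can be any positive $C^{1,\alpha}$ function with $\alpha>1/2$.

Second, we replace the Lipschitz bound in (H2) by an arbitrary concave modulus $\omega$ with $\omega(r)/r\to\infty$ as $r\to0$, and keep all the other assumptions of \cite{CN}. Theorem~\ref{failure} gives a system for which, on a nonempty open set, $T$ is $C^1$ but nowhere twice differentiable. On that set, the exterior sphere condition and the inner ball property of attainable sets both fail almost everywhere. We also find that (H1) does not improve, even almost everywhere, the semiconcavity exponent $3/2$ which holds for Lipschitz dynamics having the inner ball property and a fixed ball of velocities around the origin (Corollary~\ref{exponent}). Our constructions are local and need three dimensions. We make no claim about $n=2$.

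The reason for the term $x_1x_2$ is that the gradient $p$ of \eqref{profile} satisfies $p_2/p_n=x_1$. Hence a rough function of $x_1$ can enter $H$ as the restriction to the diagonal of a function that is convex separately in $x_1$ and in $p_2/p_n$. The device of adding a bilinear term, so that the gradient records the base point, is used for a different purpose by Tran and Yu \cite{TY}. Diagonal traces of separately convex functions were considered by Tartar \cite{Ta}, and Kurka and Pokorn\'y \cite{KP} found Dini-type necessary conditions and sufficient conditions for them. Our first threshold reflects those conditions. The second one comes from the interplay between separate convexity and the inner ball property. We also use a biconvex function of Burkholder \cite{Bu}, the regularity argument for envelopes of Ball, Kirchheim and Kristensen \cite{BKK}, and a staircase of convexity inequalities of the kind found in \cite{CFM}.

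Section~\ref{notation} fixes the notation and proves two lemmas on biconvex functions. Section~\ref{hyp} lists the hypotheses and some elementary consequences. The main results are stated and proved in Section~\ref{main}.

\section{Notation and preliminary results}\label{notation}
We write $B_r$ for the open ball of radius $r$ about the origin, $e_1,\dots,e_n$ for the standard basis, and $p=(p',p_n)$. The letters $C,c$ denote positive constants that may change from line to line. We set
\[
\Delta_ru(x)=u(x+re_1)+u(x-re_1)-2u(x),
\]
also for functions of one variable. A function $u$ is \emph{semiconcave} if $u-C|x|^2$ is concave for some $C$. A vector $v$ is a \emph{proximal normal} to a closed set $E$ at $x\in E$ if $\langle v,y-x\rangle\le C|y-x|^2$ for all $y\in E$. The exterior sphere condition requires, in particular, a nonzero proximal normal at each boundary point. The set $E$ has the \emph{inner ball property} of radius $R$ if each boundary point lies in a closed ball of radius $R$ contained in $E$.

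A \emph{modulus} is a continuous, nondecreasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(r)\ge r$. The last requirement is only a normalization. Note that $\omega(r)/r$ is nonincreasing. We write $u\in C^{1,\omega}$ if $|Du(z)-Du(z')|\le C\omega(|z-z'|)$.

A parameter $\mu\in\{0,1\}$ will record whether the velocity sets are required to have inner balls. Given $\mu$ and a modulus $\sigma$, put
\[
\Sigma(r)=r\sigma(r)\ \text{ if }\mu=0,\qquad \Sigma(r)=\sigma(r)^2\ \text{ if }\mu=1 .
\]
Then $\Sigma$ is nondecreasing, $\Sigma(r)\ge r\sigma(r)$, and $k(r):=\Sigma(r)/r^2\ge1$ is nonincreasing. Under the condition
\begin{equation}\label{dini}
\int_0^1\frac{\Sigma(r)}{r^2}\,dr<\infty ,
\end{equation}
the function $\hat\sigma(r):=\int_0^rk(\rho)\,d\rho$ is a modulus, and $\hat\sigma(r)\ge rk(r)\ge\sigma(r)$. Moreover,
\begin{equation}\label{young}
t\,\hat\sigma(d)\le t\,\hat\sigma(t)+\Sigma(d)\qquad\forall\, t,d\ge0 .
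\end{equation}
Indeed, for $0<t<d$ we have $\int_t^dk\le\Sigma(d)/t$, and the other cases are trivial.

A function of two (vector) variables is \emph{biconvex} if it is convex in each of them. The first lemma is a differentiable version of an extension result of the type proved in \cite{KP}.

\begin{Lemma}\label{barrier}
Assume \eqref{dini}. There is a biconvex $\beta\in C^{1,\hat\sigma}(\R^2)$ such that $\beta(0)=0$, $D\beta(0)=0$, and $\beta(t,t)\le-\Sigma(|t|)$ for $|t|\le2$.
\end{Lemma}
\begin{proof}
Following \cite{Bu}, up to a sign and a constant, let
\[
\psi_0(a,b)=\begin{cases}-ab&\text{if }\max\{|a|,|b|\}\le1,\\ |a-b|-1&\text{otherwise.}\end{cases}
\]
This function is continuous and symmetric. For fixed $|b|\le1$ it is piecewise affine in $a$, with successive slopes $-1,-b,1$. For fixed $|b|>1$ it equals $|a-b|-1$. So it is convex and $1$-Lipschitz in each variable, and $\psi_0(t,t)=-\min\{t^2,1\}$.

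Let $\psi$ be obtained by mollifying $\psi_0$ in each variable with an even nonnegative kernel supported in $[-1/8,1/8]$. Then $\psi$ is biconvex, $D\psi$ and $D^2\psi$ are bounded, $\psi=-ab$ on $[-3/4,3/4]^2$, and $|\psi-\psi_0|\le1/4$. It follows that $\psi(t,t)\le-\frac14\min\{t^2,1\}$ for all $t$.

Let $\nu$ be the measure on $(0,2]$ with $\nu([r,2])=k(r)$. By Fubini's theorem, $\int\min\{\rho,r\}\,d\nu(\rho)\le\hat\sigma(r)$. Define
\[
\beta(z)=4\int\rho^2\psi(z/\rho)\,d\nu(\rho).
\]
The integrand and its gradient vanish at $z=0$, and the gradient varies by at most $C\min\{\rho,|z-z'|\}$ between $z$ and $z'$. So $\beta$ is well defined, biconvex and of class $C^{1,\hat\sigma}$, with $\beta(0)=0$ and $D\beta(0)=0$. Finally, for $0<|t|\le2$,
\[
\beta(t,t)\le-\int\min\{t^2,\rho^2\}\,d\nu(\rho)\le-t^2k(|t|)=-\Sigma(|t|).\qedhere
\]
\end{proof}

Let $Z=\R^n\times\R^{n-1}$, with points $z=(x,\xi)$. Given a quadratic form $Q$ on $Z$, denote by $\mathcal K_Q$ the class of functions $f:Z\to\R$ such that $f+Q$ is biconvex. This class is stable under translations, addition of affine functions, convex combinations, and suprema that are finite everywhere. The next proof adapts an argument of \cite{BKK}. Envelopes are used in a similar way to extend convex jets in \cite{ALM}.

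\begin{Lemma}\label{insertion}
Let $\omega$ be a modulus and $M>0$. Let $\mathcal L\subset\mathcal K_Q$ be nonempty, and let $\mathcal U$ be a nonempty family of $C^1$ functions on $Z$ with $|DU(z)-DU(z')|\le M\omega(|z-z'|)$. If $L\le U$ for all $L\in\mathcal L$ and $U\in\mathcal U$, then there is $h\in\mathcal K_Q\cap C^{1,\omega}(Z)$ with $L\le h\le U$ for all such $L$ and $U$.
\end{Lemma}
\begin{proof}
Let $h$ be the supremum of all members of $\mathcal K_Q$ lying below every $U\in\mathcal U$. Only the regularity of $h$ needs a proof. For fixed $w\in Z$ and $\lambda\in[0,1]$, the function
\[
z\mapsto\lambda h(z+(1-\lambda)w)+(1-\lambda)h(z-\lambda w)-2M\lambda(1-\lambda)|w|\omega(|w|)
\]
belongs to $\mathcal K_Q$. It lies below each $U\in\mathcal U$, by $h\le U$ and Taylor's formula for $U$. Hence it lies below $h$. This says that $h$ is semiconcave with modulus $2M\omega$ in the sense of \cite{CS}. By \cite[Propositions 3.3.1 and 3.3.4]{CS}, for each $z$ there is then $q\in Z$ such that
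\[
h(z+w)\le h(z)+\langle q,w\rangle+2M|w|\omega(|w|)\qquad\forall w\in Z .
\]
The function $f(w)=h(z+w)-h(z)-\langle q,w\rangle+Q(w)$ is biconvex, vanishes at $0$, and satisfies $f(w)\le C|w|\omega(|w|)$. By biconvexity, the four values $f(\pm w_x,\pm w_\xi)$ have a nonnegative sum. So $f(w)\ge-3C|w|\omega(|w|)$. Therefore $q=Dh(z)$ and
\[
|h(z+w)-h(z)-\langle Dh(z),w\rangle|\le C|w|\omega(|w|)\qquad\forall z,w\in Z.
\]
Apply this to the increments from $z$ to $z+w$, from $z'$ to $z+w$, and from $z'$ to $z$, where $|w|=|z-z'|$. We get $|\langle Dh(z)-Dh(z'),w\rangle|\le C|w|\omega(|w|)$, as required.
\end{proof}

\section{Hypotheses and some consequences}\label{hyp}
The following are the hypotheses of \cite{CN}.
\begin{itemize}
\item[(F)] $F(x)$ is nonempty, convex and compact, and for some $K\ge 0$ we have $|H(x,p)-H(y,p)|\le K|p||x-y|$.
\item[(H1)] For some $c_0\ge0$ and all $p$, the map $x\mapsto H(x,p)+c_0|p||x|^2$ is convex.
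\item[(H2)] For $p\neq0$, $\nabla_pH(\cdot,p)$ exists and is Lipschitz, uniformly in $p$.
\item[(B)] For some $R>0$, every $F(x)$ has the inner ball property of radius $R$.
\end{itemize}
Under (F), condition (B) means that $\overline B_R$ is a Minkowski summand of each $F(x)$, that is, $p\mapsto H(x,p)-R|p|$ is convex \cite[Section 3.2]{Sch}. Our examples will belong to the following class.

\begin{Definition}\rm
Let $\omega$ be a modulus. We call $F$ \emph{$\omega$-admissible} if it satisfies (F) and (H1), if for some $r_0>0$
\begin{equation}\label{control}
F(x)=-F(x),\qquad \overline B_{r_0}\subset F(x)\subset\overline B_{1/r_0}\qquad\forall x\in\R^n,
\end{equation}
and if $H\in C^{1,\omega}(\R^n\times\{1/2<|p|<2\})$.
\end{Definition}
For such $F$, Petrov's condition holds for every target, $T$ is Lipschitz on $\R^n$, and
\[
|\nabla_pH(x,p)-\nabla_pH(y,p)|\le C\omega(|x-y|)\qquad\forall p\ne0 .
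\]
For $\omega(r)=r$ this is (H2).

Recall that, under (F), dynamic programming gives $H(x,-DT(x))=1$ in every open set disjoint from $\S$ where $T$ is of class $C^1$, see \cite[Chapter IV]{BCD}. We shall need a local converse.

\begin{Lemma}\label{verification}
Let $F$ be $\omega$-admissible and let $V$ be $C^1$ near $0$, with $V(0)=0$. Suppose that, near $0$, we have $H(x,DV(x))=1$ and $\S$ coincides with $\{V\le0\}$. Then $T(x)=V(x)$ for all $x$ near $0$ with $V(x)>0$.
\end{Lemma}
\begin{proof}
Let the assumptions hold in $B_{2\rho}$, and take $x\in B_\rho$ with $0<V(x)<r_0\rho$. Every trajectory from $x$ stays in $B_{2\rho}$ up to time $V(x)$, and $\frac d{dt}V(y(t))\ge-1$ along it. Hence $T(x)\ge V(x)$. By Peano's theorem, the equation $\dot y=-\nabla_pH(y,DV(y))$ has a solution starting at $x$. It is a trajectory of \eqref{system}, and Euler's identity gives $\frac d{dt}V(y(t))=-1$. Hence $T(x)\le V(x)$.
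\end{proof}

The next estimate uses neither (H1) nor (H2). It is of a known type (see \cite{Si}, and \cite{CC} for a similar comparison of curves). We include a proof because the precise exponent matters below.

\begin{Proposition}\label{upper}
Assume (F), (B) and the inclusions in \eqref{control}. If $x$ ranges in a compact subset of $\R^n\setminus\S$ and $|z|$ is small, then
\[
T(x+z)+T(x-z)-2T(x)\le C|z|^{3/2}.
\]
\end{Proposition}
\begin{proof}
Let $G(x,\cdot)$ be the gauge of $F(x)$. It is $1/r_0$-Lipschitz, and $|G(x,v)-G(y,v)|\le C|x-y||v|$. Suppose $G(x,v)=1$, and let $N$ be the outer unit normal to $F(x)$ at $v$, so that $\langle v,N\rangle\ge r_0$. Write a small vector $w$ as $\lambda v+w'$ with $w'\perp N$. Then $|\lambda|+|w'|\le C|w|$, and the points $v\pm w'/(1\pm\lambda)$ lie within $C|w|^2$ of the inner ball at $v$. Hence $G(x,v\pm w)\le1\pm\lambda+C|w|^2$, and
\[
G(x,v+w)+G(x,v-w)\le2+C|w|^2 .
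\]
By reparameterization, $T(\gamma(0))\le T(\gamma(\tau))+\int_0^\tau G(\gamma,\dot\gamma)\,dt$ for every Lipschitz curve $\gamma$. In particular, $G(y,\dot y)=1$ a.e. along an optimal trajectory $y$ from $x$. Take $\tau=|z|^{1/2}<T(x)$ and use the curves $\gamma_\pm(t)=y(t)\pm(1-t/\tau)z$. Adding the two resulting inequalities gives
\[
T(x+z)+T(x-z)\le2(T(x)-\tau)+\tau\big(2+C|z|+C|z|^2/\tau^2\big),
\]
which is the claim.
\end{proof}

\section{Main results}\label{main}
From now on $n\ge3$ and $s(x)=x_n+x_1x_2$.

\subsection{Part I}
In this part the target is $\S_0=\{s\le0\}$. It has the inner ball property of radius $1$, because $|Ds|\ge1$ and $\|D^2s\|=1$. We say that $F$ \emph{realizes} a positive function $g\in C^1([-1,1])$ if
\[
T(x)=s(x)\,g(x_1)\qquad\text{for all $x\notin\S_0$ in some neighborhood of }0 .
\]

\begin{Theorem}\label{realization}
Let $n\ge3$ and let $\sigma$ be a modulus.
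\begin{itemize}
\item[(a)] Every positive $g\in C^{1,\sigma}([-1,1])$ is realized by some $F$ satisfying (F) and (H1) if and only if
\[
\int_0^1\frac{\sigma(r)}r\,dr<\infty .
\]
\item[(b)] Every positive $g\in C^{1,\sigma}([-1,1])$ is realized by some $F$ satisfying (F), (H1) and (B) if and only if
\[
\int_0^1\frac{\sigma(r)^2}{r^2}\,dr<\infty .
\]
\end{itemize}
In either case, when the integral is finite, $F$ can be chosen $\hat\sigma$-admissible, where $\hat\sigma(r)$ is the same integral taken over $(0,r)$.
\end{Theorem}

\begin{Rem}\rm
If $\sigma(r)=r^{1/2}|\log r|^{-\alpha}$ for small $r$, the condition in (b) holds exactly when $\alpha>1/2$. So the threshold in (b) differs from the exponent in Proposition~\ref{upper} only by a logarithm.
\end{Rem}

The proof consists of three lemmas, with $\mu=0$ corresponding to (a) and $\mu=1$ to (b). In view of Part II, the first two deal with a slightly more general function. Let $\Phi(s,y)$ be smooth on $\R\times(0,\infty)$, with $\Phi(0,\cdot)=0$ and $\Phi_s>0$. Let $g\in C^{1,\sigma}([-1,1])$ be positive, and set
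\[
V(x)=\Phi(s(x),g(x_1)),\qquad x\in\overline B_1 .
\]
Then $\{V\le0\}=\S_0\cap\overline B_1$ and $DV=(\Xi,1)/\kappa$, where
\begin{equation}\label{gradient}
\kappa=\frac1{\Phi_s},\qquad \Xi=\Big(x_2+\frac{\Phi_y}{\Phi_s}\,g'(x_1),\ x_1,\ 0,\dots,0\Big)\in\R^{n-1}.
\end{equation}
Note that $\Xi(0)=0$, and that the second component of $\Xi(x)$ is $x_1$.

\begin{Lemma}\label{extension}
Assume \eqref{dini}. There exist $A>0$ and $h\in C^{1,\hat\sigma}(Z)$ such that $h+A|x|^2-\mu|\xi|^2$ is biconvex and $h(a,\Xi(a))=\kappa(a)$ for all $a\in\overline B_1$.
\end{Lemma}
\begin{proof}
For $a,b\in\overline B_1$ write $\ell=|a-b|$, $d=|a_1-b_1|$ and $\zeta_b=(b,\Xi(b))$. Since $D\kappa(x)$ and $\Xi(x)$ are smooth functions of $(x,g(x_1),g'(x_1))$, we have
\begin{equation}\label{jet1}
|D\kappa(b)-D\kappa(a)|+|\Xi(b)-\Xi(a)|\le C(\ell+\sigma(d)).
\end{equation}
Since $\kappa(x)$ is a smooth function of $(x,g(x_1))$, its first order Taylor remainder is at most $C(\ell^2+d\sigma(d))$. Thus, for either value of $\mu$,
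\begin{equation}\label{jet2}
|\kappa(b)-\kappa(a)-\langle D\kappa(a),b-a\rangle|+\mu|\Xi(b)-\Xi(a)|^2\le C_0(\ell^2+\Sigma(d)).
\end{equation}
Put $A=C_0+1$ and $Q=A|x|^2-\mu|\xi|^2$. With $\beta$ given by Lemma~\ref{barrier}, define
\begin{multline*}
L_a(x,\xi)=\kappa(a)+\langle D\kappa(a),x-a\rangle+\mu|\xi-\Xi(a)|^2\\
-A|x-a|^2+A\beta(x_1-a_1,\xi_2-a_1).
\end{multline*}
Then $L_a\in\mathcal K_Q$, $L_a(\zeta_a)=\kappa(a)$, and $L_a\in C^{1,\hat\sigma}(Z)$ with a constant independent of $a$.

At $\zeta_b$, both arguments of $\beta$ equal $b_1-a_1$. So \eqref{jet2} and Lemma~\ref{barrier} give
\[
L_a(\zeta_b)\le\kappa(b)-\ell^2-\Sigma(d).
\]
Set $q_b=(D\kappa(b),0)\in Z$. By \eqref{jet1}, $D\beta(0)=0$ and $\sigma\le\hat\sigma$, we also have
\[
|DL_a(\zeta_b)-q_b|\le C_1(\ell+\hat\sigma(d)).
\]
Let $w\in Z$ and $t=C_1|w|$. Taylor's formula for $L_a$ yields
\[
L_a(\zeta_b+w)\le\kappa(b)+\langle q_b,w\rangle+\big(t\ell-\ell^2\big)+\big(t\hat\sigma(d)-\Sigma(d)\big)+C|w|\hat\sigma(|w|).
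\]
The first bracket is at most $t^2\le t\hat\sigma(t)$. The second is at most $t\hat\sigma(t)$ by \eqref{young}. Moreover $r\hat\sigma(r)\le2\int_0^r\hat\sigma$ by concavity. So there is $C_2$, independent of $a$, $b$ and $w$, such that
\[
L_a(\zeta_b+w)\le U_b(\zeta_b+w):=\kappa(b)+\langle q_b,w\rangle+C_2\int_0^{|w|}\hat\sigma(r)\,dr .
\]

The map $w\mapsto\hat\sigma(|w|)w/|w|$ has modulus of continuity $3\hat\sigma$. Indeed, if $0<|w'|\le|w|$ and $\delta=|w-w'|$, its values at $w$ and $w'$ differ by at most
\[
\hat\sigma(\delta)+2\hat\sigma(|w'|)\min\{1,\delta/|w'|\}\le3\hat\sigma(\delta).
\]
Hence Lemma~\ref{insertion} applies to the families $\{L_a\}$ and $\{U_b\}$. The resulting function $h$ satisfies $\kappa(b)=L_b(\zeta_b)\le h(\zeta_b)\le U_b(\zeta_b)=\kappa(b)$.
\end{proof}

\begin{Lemma}\label{hamiltonian}
Assume \eqref{dini}. There exist $\delta\in(0,1)$ and $H_1:B_1\times\R^n\to\R$, with $H_1(x,DV(x))=1$ on $B_\delta$, having the following property. Let $\chi\in C_c^\infty(B_1;[0,1])$, and let $m$ be a smooth positive function on $\R^n$ equal to $1$ outside a compact set. Then
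\begin{equation}\label{glue}
H(x,p)=\chi(x)H_1(x,p)+(1-\chi(x))\,m(x)|p|
\end{equation}
is the Hamiltonian of a $\hat\sigma$-admissible multifunction, which satisfies (B) if $\mu=1$.
\end{Lemma}
\begin{proof}
Take $h$ from Lemma~\ref{extension}, and put $\varepsilon=h(0,0)/3=\kappa(0)/3>0$. Let
\[
N(p)=\big(\varepsilon^2p_n^2+\Lambda^2|p'|^2\big)^{1/2},\qquad\Lambda=2\varepsilon+2\max_{|x|,|\xi|\le1}h .
\]
Choose a smooth, even, convex function $\Theta$ with $\Theta(t)=|t|$ for $|t|\ge\varepsilon$, and set $M(u,v)=\frac12(u+v+\Theta(u-v))$. The function $M$ is smooth, convex, and nondecreasing in each argument. It satisfies $M\ge\max\{u,v\}$, with equality if $|u-v|\ge\varepsilon$, and $M(u+t,v+t)=M(u,v)+t$. For $|x|,|\xi|\le1$ define
\[
\tilde h(x,\xi)=M\big(h(x,\xi),N(\xi,1)\big).
\]
Then $\tilde h\in C^{1,\hat\sigma}$, $\tilde h=h$ near $(0,0)$, and $\tilde h=N(\xi,1)$ for $|\xi|\ge1/2$.

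For $R>0$ small, both $N(p)-R|p|$ and $h(x,\xi)-\mu R(1+|\xi|^2)^{1/2}$ are convex, in $p$ and in $\xi$ respectively. By the properties of $M$, the function $\tilde h-\mu R(1+|\xi|^2)^{1/2}$ is convex in $\xi$. For the same reason, $\tilde h+A|x|^2$ is convex in $x$. Now set $H_1(x,0)=0$ and
\[
H_1(x,p)=\begin{cases}|p_n|\,\tilde h(x,p'/p_n)&\text{if }|p'|<|p_n|,\\ N(p)&\text{if }|p'|>|p_n|/2 .\end{cases}
\]
The two formulas agree where both apply. The function $H_1\ge N$ is even and positively homogeneous in $p$, and of class $C^{1,\hat\sigma}$ for $1/2<|p|<2$. It is Lipschitz and semiconvex in $x$, with constants $C|p|$.

The perspective $p_nf(p'/p_n)$ of a convex function $f$ is convex for $p_n>0$. So $H_1(x,\cdot)-\mu R|\cdot|$ is locally convex away from the origin, and therefore convex on $\R^n$ by continuity. For $x$ near $0$, \eqref{gradient} and $\Xi(0)=0$ give
\[
H_1(x,DV(x))=h(x,\Xi(x))/\kappa(x)=1 .
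\]

Finally, the listed structural properties pass to \eqref{glue}, with new constants. For (H1), use $\chi\ge0$ and the distributional inequality
\[
D_x^2(\chi H_1)\ge\chi D_x^2H_1-C|p|I .
\]
For (B), replace $R$ by $\min\{R,\min m\}$. Thus $F(x)=\{v\ |\ \langle v,p\rangle\le H(x,p)\ \forall p\}$ has the required properties.
\end{proof}

\begin{Lemma}\label{necessity}
Given $\sigma$ and $\mu$, there is a positive $g\in C^{1,\sigma}([-1,1])$ with the following property. If $g$ is realized by a multifunction satisfying (F) and (H1), and also (B) when $\mu=1$, then \eqref{dini} holds.
\end{Lemma}
\begin{proof}
Let $r_j=2^{-j}$. We take $g(t)=\exp\int_0^t\gamma$, where $\gamma(0)=0$ and $\gamma$ is affine between consecutive nodes of the following lists.
\begin{itemize}
\item If $\mu=0$, set $\gamma(\pm r_j)=0$ and $\gamma(\pm\frac34r_j)=\pm\sigma(r_j)$ for $j\ge0$.
\item If $\mu=1$, set $\gamma(r_j)=(-1)^j\sigma(r_j)$ for $j\ge0$, $\gamma(-1)=0$, and $\gamma(-r_j)=3\gamma(r_j)-2\gamma(2r_j)$ for $j\ge1$.
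\end{itemize}
In both cases $|\gamma(t)|\le C\sigma(|t|)$ and $|\gamma'(t)|\le C\sigma(|t|)/|t|$ a.e. This gives $|\gamma(t)-\gamma(t')|\le C\sigma(|t-t'|)$: for $|t'|\le|t|$, use the first bound if $|t-t'|\ge|t|/2$, and the second one otherwise. So $g\in C^{1,\sigma}$. Also, for $r=r_j$ with $j\ge1$,
\begin{equation}\label{collinear}
(\gamma(r),r)=\tfrac13(\gamma(-r),-r)+\tfrac23(\gamma(2r),2r).
\end{equation}

Suppose $F$ realizes $g$. Fix a small $s_0>0$ and put
\[
f(t,u,v)=H\big(te_1+s_0e_n,\,-(s_0ue_1+ve_2+e_n)\big).
\]
On bounded sets, $f$ is Lipschitz and semiconvex in $t$, and convex in $(u,v)$. It is uniformly convex in $(u,v)$ if $\mu=1$. The equation $H(x,-DT)=1$ at $x=te_1+s_0e_n$ reads
\[
f(t,\gamma(t),t)=\kappa(t):=1/g(t)\qquad\text{for small }|t| .
\]
Let $r=r_j$ with $j$ large. Convexity in $(u,v)$ and \eqref{collinear} give, for some fixed $c_1>0$,
\[
f(-r,\gamma(r),r)\le\tfrac13\kappa(-r)+\tfrac23f(-r,\gamma(2r),2r)-\mu c_1|\gamma(2r)-\gamma(r)|^2 .
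\]
Since $-r=\frac34(-2r)+\frac14(2r)$, semiconvexity in $t$ gives
\[
f(-r,\gamma(2r),2r)\le\tfrac34f(-2r,\gamma(2r),2r)+\tfrac14\kappa(2r)+Cr^2 .
\]
Set $J(r)=\big(f(-r,\gamma(r),r)-1\big)/r$. This quantity is bounded, because $f$ is Lipschitz in $t$ and $f(r,\gamma(r),r)=1+O(r)$. Combining the two inequalities, we obtain
\begin{equation}\label{staircase}
E(r)\le r\big(J(2r)-J(r)\big)+Cr^2,
\end{equation}
where
\[
E(r)=\mu c_1|\gamma(2r)-\gamma(r)|^2+\tfrac13(1-\kappa(-r))+\tfrac16(1-\kappa(2r)).
\]

If $\mu=0$, then $\int_0^{-r}\gamma\ge r\sigma(r)/4$ and $\int_0^{2r}\gamma\ge0$, so $E(r)\ge cr\sigma(r)$. If $\mu=1$, then $|\gamma(2r)-\gamma(r)|\ge\sigma(r)$, so
\[
E(r)\ge c_1\sigma(r)^2-Cr\sigma(r)\ge\tfrac12c_1\sigma(r)^2-Cr^2 .
\]
In both cases $E(r)\ge c\Sigma(r)-Cr^2$. Divide \eqref{staircase} by $r=r_j$ and sum over large $j$. The terms containing $J$ telescope, so $\sum_j\Sigma(r_j)/r_j<\infty$. As $\Sigma$ is nondecreasing, this implies \eqref{dini}.
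\end{proof}

\begin{proof}[Proof of Theorem~\ref{realization}]
Necessity is Lemma~\ref{necessity}. For sufficiency, apply Lemma~\ref{hamiltonian} with $\Phi(s,y)=sy$, $m\equiv1$, and $\chi=1$ near $0$. Lemma~\ref{verification} shows that the resulting multifunction realizes $g$.
\end{proof}

\noindent\textbf{Example 1.} Let $1/2<\alpha<1$. The Weierstrass-type function
\[
g(t)=2+\sum_{j\ge1}2^{-j(1+\alpha)}\cos(2^jt)
\]
is positive and of class $C^{1,\alpha}$. By Theorem~\ref{realization}(b), it is realized by a multifunction satisfying (F), (H1) and (B), whose Hamiltonian is of class $C^{1,2\alpha-1}$ for $p\ne0$. The H\"older exponent of $\nabla_pH$ can thus be taken arbitrarily close to $1$.

\subsection{Part II}
We now allow an arbitrary non-Lipschitz modulus in (H2), and take a point $\bar x$ as target. The set attainable from $\bar x$ within time $\tau$, for the reversed inclusion, is $\mathcal A(\tau)=\{T\le\tau\}$.

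\begin{Theorem}\label{failure}
Let $n\ge3$. Let $\omega$ be a modulus and $\theta$ a positive function such that, as $r\to0^+$,
\[
\omega(r)/r\to\infty,\qquad\theta(r)=o\big(r^{3/2}\omega(r)^{1/2}\big).
\]
There exist an $\omega$-admissible $F$ satisfying (B), a point $\bar x$, and a nonempty open set $\O$, such that the minimum time function for the target $\{\bar x\}$ is $C^1$ in $\O$ and has the following properties.
\begin{enumerate}
\item For a.e. $x\in\O$,
\[
\limsup_{r\to0^+}\frac{\Delta_rT(x)}{\theta(r)+r^2}=+\infty ,
\]
and the hypograph of $T$ has no nonzero proximal normal at $(x,T(x))$.
\item $T$ has a second order Taylor expansion at no point of $\O$, and $DT$ has bounded variation in no nonempty open subset of $\O$.
\item Every locally semiconcave function on $\O$ differs from $T$ almost everywhere.
\item For every $\tau\in T(\O)$, the set $\partial\mathcal A(\tau)\cap\O$ is a nonempty $C^1$ hypersurface, and $\mathcal H^{n-1}$-almost every point of it lies in no closed ball of positive radius contained in $\mathcal A(\tau)$.
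\end{enumerate}
Properties (1)--(3) also hold when the target is the closed ball of radius $1/2$ about $\bar x$.
\end{Theorem}

\begin{Rem}\rm
The hypograph of a continuous function has nonzero proximal normals over a dense set of points. So ``a.e.'' cannot be improved to ``every'' in (1). Also, (4) is not an effect of large times: the restriction $e^{-3K\tau}>2c_0R\tau^2$ of \cite[Theorem 4.7]{CN} can be met, for any given $\tau$, by decreasing $R$.
\end{Rem}

\begin{proof}[Proof of Theorem~\ref{failure}]
\emph{Step 1: the profile.} Put $\Gamma(r)=r^{3/2}\omega(r)^{1/2}$, so that $\theta(r)+r^2=o(\Gamma(r))$. Choose $z_j\downarrow0$ inductively, so fast that the numbers $\varepsilon_j=2^{-j}\Gamma(z_j)$ satisfy $\varepsilon_1\le1/2$ and
\begin{equation}\label{lacunary}
\varepsilon_{j+1}\le\frac{\varepsilon_j}{j+1},\qquad
\theta(z_j)+z_j^2\Big(1+\sum_{i<j}\frac{\varepsilon_i}{z_i^2}\Big)\le\frac{\varepsilon_j}j .
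\end{equation}
Define
\[
g(t)=2+\sum_{j\ge1}\varepsilon_j\cos\frac{\pi t}{z_j},\qquad
\sigma(r)=r+\sum_{j\ge1}\frac{\varepsilon_j}{z_j}\min\Big\{1,\frac r{z_j}\Big\}.
\]
Then $g\ge1$, $\sigma$ is a modulus, and $g\in C^{1,\sigma}$. We have
\[
\int_0^r\frac{\min\{1,\rho/z\}^2}{\rho^2}\,d\rho\le\frac2z\min\Big\{1,\frac rz\Big\},\qquad
\omega(z)\min\Big\{1,\frac rz\Big\}\le\omega(r).
\]
Since $\varepsilon_j/z_j=2^{-j}(z_j\omega(z_j))^{1/2}$, Minkowski's inequality gives
\[
\Big(\int_0^r\frac{\sigma(\rho)^2}{\rho^2}\,d\rho\Big)^{1/2}\le r^{1/2}+\sum_{j\ge1}2^{-j}(2\omega(r))^{1/2}\le3\,\omega(r)^{1/2}.
\]
So \eqref{dini} holds with $\mu=1$, and $\hat\sigma\le9\omega$.

In $\Delta_{z_j}g$, the terms with $i<j$ contribute at most $\pi^2z_j^2\sum_{i<j}\varepsilon_i/z_i^2$ in absolute value. Those with $i>j$ contribute at most $4\sum_{i>j}\varepsilon_i$. By \eqref{lacunary}, uniformly in $t$,
\begin{equation}\label{second}
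\Delta_{z_j}g(t)=-4\varepsilon_j\Big(\cos\frac{\pi t}{z_j}+o(1)\Big).
\end{equation}
Let $E_j=\{t\ |\ \cos(\pi t/z_j)\le-1/2\}$. For large $j$ we have $\Delta_{z_j}g\ge\varepsilon_j$ on $E_j$. The indicator functions of the sets $E_j$ converge weakly$^*$ to $1/3$. Hence almost every $t$ belongs to infinitely many $E_j$.

\emph{Step 2: the system.} Let $\bar x=-e_n$. Take $\chi_0\in C_c^\infty(B_1)$ equal to $1$ on $B_{1/2}$, and set
\[
T_0(x)=|x-\bar x|+\chi_0(x/\eta)\big(1+s(x)-|x-\bar x|\big).
\]
The last factor is smooth near $0$ and is $O(|x|^2)$. So the second term has gradient $O(\eta)$. Fix $\eta<1/2$ so small that $|DT_0|\ge1/2$ away from $\bar x$ and $T_0>1/2$ on $B_\eta$. The function $m=1/|DT_0|$, extended by $m(\bar x)=1$, is smooth, positive, and equal to $1$ outside $B_\eta$.

Let $\varphi(s)=e^{-1/s}$ for $s>0$ and $\varphi(s)=0$ for $s\le0$. Apply Lemma~\ref{hamiltonian} with $\mu=1$ and $\Phi(s,y)=s+\varphi(s)y$. Choose $\chi$ equal to $1$ near $0$ and supported in $B_\delta\cap B_{\eta/2}$. We obtain an $\omega$-admissible $F$ satisfying (B).

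At points of the support of $\chi$ where $T_0\le1$, we have $s\le0$, and so $DV=Ds=DT_0$. By \eqref{glue}, it follows that $H(x,DT_0(x))=1$ on $\{T_0\le1\}\setminus\{\bar x\}$. Thus $\min\{T_0,1\}$ decreases at rate at most $1$ along every trajectory. Also, $T_0$ decreases at rate $1$ along the solutions of $\dot y=-\nabla_pH(y,DT_0(y))$ in $\{0<T_0<1\}$. Hence $T=T_0$ on $\{T_0<1\}$, and on $\{T_0\le1\}$ by continuity.

By dynamic programming, outside $\{T_0\le1\}$ the function $T-1$ is the minimum time needed to reach that set. Near $0$ the set coincides with $\{V\le0\}$. So Lemma~\ref{verification} gives, for some $\rho>0$,
\begin{equation}\label{formula}
T(x)=1+s(x)+\varphi(s(x))\,g(x_1)\qquad\text{in }\O:=B_\rho\cap\{s>0\}.
\end{equation}
The closed ball of radius $1/2$ about $\bar x$ equals $\{T\le1/2\}$. Taking it as target only replaces $T$ by $T-1/2$ in $\O$.

\emph{Step 3: the four properties.} Since $g$ is Lipschitz, \eqref{formula} gives, locally uniformly in $\O$,
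\begin{equation}\label{transfer}
\Delta_rT(x)=\varphi(s(x))\,\Delta_rg(x_1)+O(r^2).
\end{equation}
The first claim in (1) follows from Step 1 and \eqref{lacunary}. As $T$ is $C^1$ near $x$, a nonzero proximal normal to its hypograph would give $\Delta_rT(x)\le Cr^2$. This proves the second claim.

For (2), note that $g(x_1)=(T-1-s)/\varphi(s)$ in $\O$. A second order expansion of $T$ at $x$ would give one for $g$ at $x_1$. Then both $\Delta_{z_j}g(x_1)$ and $\Delta_{z_j}g(x_1+z_j/2)$ would be $O(z_j^2)=o(\varepsilon_j)$. By \eqref{second}, both $\cos(\pi x_1/z_j)$ and $\sin(\pi x_1/z_j)$ would tend to $0$, which is absurd. If $DT$ had bounded variation in an open set, then $g'$ would have bounded variation in an interval. It would be differentiable at some point, and $g$ would have a second order expansion there. We have just seen that this is impossible.

For (3), suppose that a locally semiconcave function $u$ equals $T$ on a compact set $W\subset\O$ of positive measure. Translations are continuous in $L^1$. So the measure of
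\[
\{x\in W\ |\ x\pm z_je_1\in W,\ x_1\in E_j\}
\]
tends to $|W|/3>0$. For large $j$, at the points of this set, \eqref{transfer} gives
\[
c\varepsilon_j-Cz_j^2\le\Delta_{z_j}T=\Delta_{z_j}u\le Cz_j^2 ,
\]
contradicting \eqref{lacunary}.

For (4), let $S(y)>0$ be the solution of $1+S+\varphi(S)y=\tau$. It is a smooth function of $y>0$, with $S'<0$. In $\O$, the set $\mathcal A(\tau)$ is the region on or below the $C^1$ graph
\[
x_n=f(x'):=S(g(x_1))-x_1x_2 .
\]
An inner ball touching the graph at $x$ forces $\Delta_rf(x')\ge-Cr^2$ for small $r$. Since
\[
\Delta_rf(x')=S'(g(x_1))\Delta_rg(x_1)+O(r^2),
\]
this implies $\Delta_rg(x_1)\le Cr^2$. By Step 1, such $x_1$ form a null subset of $\R$. The part of the graph lying over them is $\mathcal H^{n-1}$-null.
\end{proof}

We end with two consequences for fractional semiconcavity. The first says that adding (H1) to the assumptions of Proposition~\ref{upper} does not improve its conclusion, even at almost every point.

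\begin{Corollary}\label{exponent}
Let $n\ge3$ and let $\theta(r)=o(r^{3/2})$ be positive. There exist a multifunction satisfying (F), (H1), (B) and \eqref{control}, with $H$ of class $C^1$ for $p\ne0$, and a one-point target, such that
\[
\limsup_{r\to0^+}\frac{\Delta_rT(x)}{\theta(r)}=+\infty
\]
for almost every $x$ in a nonempty open set.
\end{Corollary}
\begin{proof}
Choose a modulus $\omega$ with $\omega(r)\ge r^{1/2}+\theta(r)r^{-3/2}$ for small $r$. Then $\theta(r)\le\omega(r)^{1/2}\cdot r^{3/2}\omega(r)^{1/2}$, and Theorem~\ref{failure} applies.
\end{proof}

The second says that, if (B) is not required, no power modulus survives, even for a round target.

\begin{Corollary}
Let $n\ge3$. There exist a multifunction satisfying (F), (H1) and \eqref{control}, with $H$ of class $C^1$ for $p\ne0$, and a closed ball as target, such that for almost every $x$ in a nonempty open set
\[
\limsup_{r\to0^+}\frac{\Delta_rT(x)}{r^{1+\alpha}}=+\infty\qquad\forall\alpha>0 .
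\]
\end{Corollary}
\begin{proof}
Let $\sigma$ be a modulus equal to $|\log r|^{-2}$ for small $r$, so that \eqref{dini} holds with $\mu=0$. Define $g$ as in Step 1 above, but with $\Gamma(r)=r\sigma(r)$ and $\theta(r)=r|\log r|^{-3}$. Then $g\in C^{1,\sigma}$, because $\sigma(z_j)\min\{1,r/z_j\}\le\sigma(r)$, and \eqref{second} still holds. Carry out Step 2 with $\mu=0$, and conclude by \eqref{transfer}.
\end{proof}

\end{document}
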